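# Incumbents, Challengers, and Strikes: Near-Optimal Retention with Many Types and an Unknown Population

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

In this paper we extend the myopia theorem of Banks and Sundaram (1990), henceforth BS, to a guarantee that covers any finite number of types and an unknown population. In their model a ***principal*** employs, in each period, one ***agent*** from an infinite pool. Each agent has one of $K$ types, drawn independently from a distribution $\pi$. Type $k$ generates rewards from a known density with mean $R_k$, where $R_1>\dots>R_K$. When $\pi$ is known, BS show that dismissed agents need never be recalled (their Theorem 0) and that an index rule is optimal (Theorem 3). If $K=2$, the myopic rule is optimal whatever the remaining parameters (Theorem 4). They show by example that myopia can fail when $K=3$, and they ask whether an index characterization exists when $\pi$ is unknown.

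The two-type rule keeps the incumbent as long as his record is more likely under the better type. It uses neither $\pi$ nor the discount factor $\delta$, and it is this feature that we generalize. Define the ***loss*** of a strategy as its expected discounted shortfall from receiving $R_1$ in every period. Put $S=(R_1-R_K)/(R_1-R_2)$, and let $C_K\ge 1$ solve

$$C_K-\log C_K=1+\log (K-1). \tag{1}$$

Thus $C_2=1$, $C_3\approx2.68$, $C_{100}\approx7.63$, and $C_K=\log K+\log\log K+1+o(1)$.

Our main result, Theorem 1, concerns an explicit no-recall strategy, the ***strike rule***, which depends only on the reward densities. For all densities, all $\delta\in(0,1]$, and all $\pi$ with $0<\pi_1<1$, its loss is at most

$$\max\{C_K,S\}$$

times the least loss attainable by a principal who knows $\pi$ and $\delta$ and may recall. Without discounting, the factor is $C_K$. When $K=2$ the strike rule is the myopic rule and the factor is 1, which is the theorem of BS. When $K=3$, in contrast, the myopic rule has no finite guarantee of this kind, even if $\pi$ is known.[1]

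The bound is essentially the best possible for strategies that do not know $\pi$. If rewards have common support and $\delta<1$, a factor of 1 is attainable only when $K=2$ (Theorem 3). For any given means, the best factor valid for all densities and discount factors lies between $\max\{C_K-o(1),S\}$ and $\max\{C_K,S\}$, where $o(1)$ refers to $K\to\infty$ (Theorem 4). In particular, it is exactly $S$ whenever $S\ge C_K$. These lower bounds allow recall and learning about $\pi$.

Theorem 2 gives a minimax answer to the index question of BS. Suppose that $\delta=1$, or that $S$ does not exceed a constant $\Gamma(\delta)$ determined by the densities. Then the best factor for the given densities is exactly $\Gamma(\delta)$. It is attained by a stationary no-recall strategy that is optimal for one least favorable population, and for $\delta<1$ this strategy is an index rule.

The closest later work retains either two types or a known population. Banks and Sundaram (1992a) prove the myopia theorem for finitely many two-type arms. Banks and Sundaram (1992b) and Bergemann and Välimäki (2001) extend the index theorem of Gittins and Jones (1974) to infinite pools with known priors. For the task of finding a good arm among two types, the corresponding likelihood-ratio rule is shown to be optimal by Lai et al. (2011) without recall, by Chandrasekaran and Karp (2014) for coins, and by Katehakis, Ross, and Zhao (2026) for general densities. We know of no earlier bound on the ratio above, for $K\geq3$ and unknown $\pi$, that is uniform in the densities.[2]

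Several ingredients are borrowed. Measuring a prior-free rule against the informed optimum is familiar from robust search (cf. Schlag and Zapechelnyuk (2021)). Restarting a likelihood-ratio test goes back to Page (1954). Running one-sided tests in parallel is the method of Lorden (1977), and Fellouris and Tartakovsky (2012) study nearly minimax one-sided tests against several alternatives. The last two papers let error probabilities tend to zero, whereas good retention rules often dismiss good agents. We therefore need a non-asymptotic comparison, and we obtain it by making the number of restarts Poisson.

Section 2 describes the model and reduces arbitrary strategies to stationary ones. Section 3 proves the main result, Section 4 the minimax characterization, and Section 5 the lower bounds. Section 6 lists what remains open.

---

[1] Let the first reward reveal the type, and let $\pi$ have full support with $\sum_k\pi_kR_k<R_2$. The myopic rule keeps a type 2 agent forever, so its loss diverges as $\delta\uparrow1$. Waiting for type 1 has bounded loss.

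[2] Berry et al. (1997) treat infinitely many Bernoulli arms with a known prior. Kalvit and Zeevi (2021, 2023) treat finitely many types when the reward distributions are unknown as well, and obtain regret logarithmic in the horizon. Sellke and Valiant (2026) show that Thompson sampling is 2-competitive for a known independent prior, under a loss that counts every selection other than one designated best arm.

## 2. The model

### 2.1 Notation and assumptions

Time is $t=0,1,\dots$, and the agents are $i=1,2,\dots$. Their types lie in $\{1,\dots,K\}$, $K\ge2$, and are independent with distribution $\pi$. An agent of type $k$ yields independent rewards with density $f_k$ relative to a $\sigma$-finite measure $dr$ on $\mathbb R$. The means are finite and satisfy $R_1>\dots>R_K$. Common support is assumed only where stated. We write $P_k$ and $E_k$ for the law and expectation of the rewards of one agent of type $k$, and put

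$$F_{k,n}=f_k(r_1)\cdots f_k(r_n),\qquad \Delta_k=R_1-R_k,\qquad S=\Delta_K/\Delta_2 .$$

A ***strategy*** $\sigma$ selects an agent in each period as a measurable function of the history and an independent random seed. Recall is allowed. For $\delta\in(0,1]$ define

$$N_k(\sigma,\pi)=E\sum_{t\ge0}\delta^t\,1\{\text{the agent employed at }t\text{ has type }k\},\qquad L(\sigma,\pi)=\sum_{k\ge2}\Delta_kN_k(\sigma,\pi).$$

For $\delta<1$ the expected discounted reward is $R_1/(1-\delta)-L$, so minimizing $L$ is the problem of BS. Let $L^*(\pi)=\inf_\sigma L(\sigma,\pi)$ and $\mathcal P=\{\pi:0<\pi_1<1\}$. The first period alone makes $L^*$ positive on $\mathcal P$, and Theorem 1 shows that it is finite. The ***price of ignorance*** is

$$\rho(\delta)=\inf_\sigma\ \sup_{\pi\in\mathcal P}\ \frac{L(\sigma,\pi)}{L^*(\pi)} .$$

Dependence on $\delta$ is displayed only when needed.

### 2.2 Retention rules and the "no recall" property

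A ***retention rule*** is a randomized stopping time $\tau\in\{1,2,\dots,\infty\}$ of one agent's rewards. It is described by the functions $s_n(r_1,\dots,r_n)=\operatorname{prob}\{\tau>n\mid r_1,\dots,r_n\}$, which satisfy $1=s_0\ge s_1\ge\dots\ge0$. Conversely, any such measurable sequence defines a rule: stop when $s_n$ first falls below an independent uniform variable. Put

$$T_k(\tau)=\sum_{n\ge0}\delta^nP_k(\tau>n),\qquad a_k(\tau)=1-E_k[\delta^\tau;\tau<\infty].$$

Thus $T_k\ge1$ is the discounted tenure of type $k$. For $\delta<1$ we have $a_k=(1-\delta)T_k$, and for $\delta=1$ we have $a_k=P_k(\tau=\infty)$.

The ***stationary*** strategy $\sigma_\tau$ applies $\tau$ independently to one untried agent after another. The expected discount weight at the $h$-th hiring is $(1-\sum_j\pi_ja_j)^{h-1}$. Hence, whenever $\pi_k>0$,

$$N_k(\sigma_\tau,\pi)=\frac{\pi_kT_k(\tau)}{\sum_j\pi_ja_j(\tau)} . \tag{2}$$

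Our first lemma is a vector form of the no-recall theorem of BS. The device of reading delays as randomized stopping comes from proofs of the index theorem (cf. Varaiya, Walrand, and Buyukkoc (1985)). Define

$$H_k(\sigma,\pi)=\sum_i\sum_t\delta^t\operatorname{prob}\{i\text{ is employed at }t\mid i\text{ has type }k\}.$$

Here the other agents' types are drawn from $\pi$, so the definition makes sense even if $\pi_k=0$. Clearly $N_k=\pi_kH_k$.

**Lemma 1.** *Let $\delta<1$. For every $\sigma$ and every distribution $\pi$ there is a retention rule $\tau$ such that $H_k(\sigma,\pi)=T_k(\tau)/\sum_j\pi_ja_j(\tau)$ for all $k$. In particular, $N_k(\sigma,\pi)=N_k(\sigma_\tau,\pi)$ for all $k$.*

**Proof.** Draw every agent's reward sequence in advance. Let $t_{i,n}\le\infty$ be the period in which $i$ is employed for the $(n+1)$-st time. It is determined by $i$'s first $n$ rewards, the other agents' sequences, and the seed. Set

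$$\tilde s_n(r_1,\dots,r_n)=\sum_iE\,\delta^{\,t_{i,n}-n},$$

where in the $i$-th term the first $n$ rewards of agent $i$ are fixed at $r_1,\dots,r_n$.

Since $t_{i,n+1}\ge t_{i,n}+1$, we have $\tilde s_{n+1}\le\tilde s_n$. Different agents are first employed in different periods, so $1\le\tilde s_0\le1/(1-\delta)$. Therefore $s_n=\tilde s_n/\tilde s_0$ defines a rule $\tau$, and

$$H_k=\sum_n\delta^nE_k\tilde s_n=\tilde s_0T_k(\tau).$$

Finally, $\sum_k\pi_kH_k=1/(1-\delta)$ gives $\tilde s_0=1/\sum_j\pi_ja_j(\tau)$. QED

**Lemma 2.** *Let $\tau_j$ be retention rules and let $\delta_j\to\delta\in(0,1]$. There is a rule $\tau$ such that, along a subsequence and for all $k$,*

$$T_k(\tau;\delta)\le\liminf T_k(\tau_j;\delta_j),\qquad a_k(\tau;\delta)\ge\limsup a_k(\tau_j;\delta_j).$$

**Proof.** Let $\nu$ be the finite measure with density $\sum_kf_k$. The unit ball of $L^\infty(\nu^n)$ is weak-star sequentially compact. Hence, along a diagonal subsequence, the functions $s_n$ of $\tau_j$ converge for every $n$. The limits satisfy $1=s_0\ge s_1\ge\dots\ge0$ almost everywhere. They therefore define a rule $\tau$ with $P_k(\tau_j>n)\to P_k(\tau>n)$. Now apply Fatou's lemma to the series for $T_k$ and to $1-a_k=\sum_n\delta^nP_k(\tau=n)$. QED

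### 2.3 The two-type benchmark

We shall use a standard identity of optimal stopping twice.

**Lemma 3.** *Let $\delta<1$ and $y\in\mathbb R^K$. For $x\in\mathbb R_+^K$ let $g(x)=\sup_\tau\sum_kx_ky_kT_k(\tau)$ and $g_n=g(x_1F_{1,n},\dots,x_KF_{K,n})$. Then every rule $\tau$ satisfies*

$$g(x)-\sum_kx_ky_kT_k(\tau)=\sum_{n\ge1}\delta^n\int\big[(s_{n-1}-s_n)g_n^++s_ng_n^-\big]\,dr_1\cdots dr_n. \tag{3}$$

**Proof.** The function $g$ is homogeneous of degree one. On the simplex it is the value of a discounted stopping problem with bounded payoffs and one compulsory period. Its optimality equation (Blackwell (1965)) is

$$g(x)=\sum_kx_ky_k+\delta\int g^+\big(x_1f_1(r),\dots,x_Kf_K(r)\big)\,dr .$$

Hence $\sum_kx_ky_kF_{k,n}=g_n-\delta\int g_{n+1}^+\,dr_{n+1}$. Multiply by $\delta^ns_n$, integrate, and sum over $n\ge0$. The sums converge absolutely, since $|g(x)|\le\sum_kx_k|y_k|/(1-\delta)$. QED

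For $k\ge2$ let

$$\theta_k=\inf\{n\ge1:F_{k,n}\ge F_{1,n}\},\qquad \alpha_k=P_1(\theta_k=\infty),\qquad c_k=\frac{T_k(\theta_k)}{a_1(\theta_k)} .$$

The rule $\theta_k$ is the myopic rule for a population containing only types 1 and $k$. On $\{\theta_k=n\}$ we have $F_{1,n}\le F_{k,n}$, so

$$P_1(\theta_k=n)\le P_k(\theta_k=n). \tag{4}$$

The inequality is strict for $n=1$, whence $\alpha_k>0$. Also

$$P_k(\theta_k>n)\le P_k(F_{1,n}>F_{k,n})\le\Big(\int\sqrt{f_1f_k}\,dr\Big)^n,$$

which decays geometrically. It follows that $c_k$ is positive, finite, and continuous in $\delta\in(0,1]$.

The next lemma restates the myopia theorem of BS. We include a proof because our assumptions are weaker than theirs.

**Lemma 4.** *For every rule $\tau$, every $k\ge2$, and every $\delta\in(0,1]$, we have $T_k(\tau)\ge c_ka_1(\tau)$. If $\delta<1$ and equality holds, then for all $n\geq1$, almost everywhere, $s_n=s_{n-1}$ where $F_{1,n}>F_{k,n}$ and $s_n=0$ where $F_{1,n}<F_{k,n}$.*

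**Proof.** Let $\delta<1$ and $\kappa=\sup_\tau T_1(\tau)/T_k(\tau)\in[1,1/(1-\delta)]$. Apply Lemma 3 with $y_1=1$, $y_k=-\kappa$, and all other $y_j=0$. By the choice of $\kappa$, $g(x)=0$ when $x_1=x_k$. Since $T_1,T_k\ge1$, it follows that $g(x)$ has the sign of $x_1-x_k$.

Take $x=(1,\dots,1)$. The right side of (3) then vanishes exactly for the rules described in the statement, and $\theta_k$ is one of them. So $\theta_k$ attains $\kappa$, which proves both assertions for $\delta<1$. Letting $\delta\uparrow1$ gives the inequality at $\delta=1$. QED

## 3. A near-optimal policy for any number of types

For each $k\ge2$ the principal keeps a separate file on the incumbent. Whenever the rewards in file $k$ are at least as likely under type $k$ as under type 1, he records a ***strike of kind*** $k$ and empties that file. Every new reward enters all the files. Given the incumbent's type, the intervals between strikes of kind $k$ are thus independent copies of $\theta_k$.

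On being hired, an agent receives independent ***allowances*** $\nu_2,\dots,\nu_K$. For $K\ge3$, the allowance $\nu_k$ is a Poisson variable with parameter $(C_K-1)/\alpha_k$, conditioned to be positive. For $K=2$ we take the limiting value $\nu_2=1$. The ***strike rule*** $\hat\tau$ dismisses the agent as soon as he has $\nu_k$ strikes of kind $k$, for some $k$. The strategy $\hat\sigma=\sigma_{\hat\tau}$ depends on neither $\pi$ nor $\delta$.

Write

$$B(\pi)=\sum_{k\ge2}\frac{\pi_k}{\pi_1}\Delta_kc_k .$$

**Theorem 1.** *For all $K\ge2$, all reward densities, all $\pi\in\mathcal P$, and all $\delta\in(0,1]$:*

*i) $L(\hat\sigma,\pi)\le\max\{C_K,S\}\,L^*(\pi)$.*

*ii) $L(\hat\sigma,\pi)\le C_KB(\pi)\le C_K\big[1+(1-\delta)B(\pi)/\Delta_2\big]L^*(\pi)$. In particular, the factor in (i) may be replaced by $C_K$ when $\delta=1$, and by $C_K+O(1-\delta)$ as $\delta\uparrow1$ with $\pi$ and the densities fixed.*

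*iii) If $\delta<1$, then for every strategy $\sigma$ and every $k\ge2$,*

$$\frac{N_k(\hat\sigma,\pi)}{N_1(\hat\sigma,\pi)}\le C_K\,\frac{N_k(\sigma,\pi)}{N_1(\sigma,\pi)} .$$

**Proof.** Steps 1–3 establish

$$T_k(\hat\tau)\le C_K\,c_k\,a_1(\hat\tau)\qquad\text{for all }k\ge2\text{ and }\delta\in(0,1]. \tag{5}$$

Step 4 converts (5) into the theorem. For $K=2$, (5) is the definition of $c_2$, and the case $\delta=1$ follows by letting $\delta\uparrow1$. So in Steps 1–3 we take $K\ge3$ and $\delta<1$. Write $m=K-1$, $C=C_K$, and $b=C-1$. By (1), $e^{-b}=1/(mC)$.

*Step 1. Reduction to Poisson allowances.*

Drop the conditioning on positive allowances, and set $\hat\tau=0$ if some allowance is zero. This multiplies both sides of (5) by the same positive probability, so it suffices to treat the modified rule. Let $\tau_k$ be the time of the $\nu_k$-th strike of kind $k$, so that $\hat\tau=\min_k\tau_k$. The Poisson generating function gives, for every type $j$,

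$$E_j\delta^{\tau_k}=\exp\{-b\,a_j(\theta_k)/\alpha_k\}.$$

Thus $E_1\delta^{\tau_k}=e^{-b-u_k}$ and $E_k\delta^{\tau_k}=e^{-z_k}$, where

$$u_k=\frac b{\alpha_k}\sum_n(1-\delta^n)P_1(\theta_k=n),\qquad z_k=\frac b{\alpha_k}\sum_n(1-\delta^n)P_k(\theta_k=n).$$

By (4), $0\le u_k\le z_k$. By the definition of $c_k$, $z_k=(1-\delta)c_k(b+u_k)$.

*Step 2. Bounds on the two sides of (5).*

Fix $k$ and write $u=u_k$. The function $\psi(z)=(1-e^{-z})/z=\int_0^1e^{-zt}dt$ is decreasing. By convexity of the exponential, $\psi(u)\le(1+e^{-u})/2$. Hence

$$T_k(\hat\tau)\le\frac{1-e^{-z_k}}{1-\delta}=c_k(b+u)\psi(z_k)\le c_k(b+u)\psi(u)\le c_k\Big[b+\Big(1-\frac b2\Big)(1-e^{-u})\Big]. \tag{6}$$

On the other hand, $\delta^{\hat\tau}\le\sum_{j\ge2}\delta^{\tau_j}$, and every $u_j$ is non-negative. So

$$C\,a_1(\hat\tau)\ge C-Ce^{-b}(m-1+e^{-u})=b+\frac1m(1-e^{-u}). \tag{7}$$

*Step 3. $1-b/2\le1/m$.*

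By (1), $b-\log(1+b)=\log m$, and the left side increases in $b$. Since $1-\log2<\log2$, we have $b>1$ when $m=2$. Since $2-\log3<\log3$, we have $b>2$ when $m\ge3$. This proves the step, and (6) and (7) now give (5).

*Step 4. If a rule $\tau$ satisfies $T_k(\tau)\le Gc_ka_1(\tau)$ for all $k\ge2$, then*

$$\frac1{L(\sigma_\tau,\pi)}\ge\frac1{G\,B(\pi)}+\frac{1-\delta}{\Delta_K},\qquad\text{while}\qquad\frac1{L^*(\pi)}\le\frac1{B(\pi)}+\frac{1-\delta}{\Delta_2}. \tag{8}$$

Let $\delta<1$. For any rule, (2) gives

$$\frac1{L(\sigma_\tau,\pi)}=\frac{\pi_1a_1}{\sum_{k\ge2}\pi_k\Delta_kT_k}+(1-\delta)\,\frac{\sum_{k\ge2}\pi_kT_k}{\sum_{k\ge2}\pi_k\Delta_kT_k} .$$

The last fraction lies in $[1/\Delta_K,1/\Delta_2]$. The first fraction is at most $1/B(\pi)$ by Lemma 4, and it is at least $1/(GB(\pi))$ under the hypothesis of this step. By Lemma 1, $L^*$ is the infimum of $L$ over stationary strategies. This proves (8) for $\delta<1$. At $\delta=1$ the first inequality is immediate from (2), and the second follows from $L^*(\pi;1)\ge L^*(\pi;\delta)$ on letting $\delta\uparrow1$.

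Comparing the two bounds in (8) term by term, we obtain

$$L(\sigma_\tau,\pi)\le\max\{G,S\}\,L^*(\pi),\qquad\text{and}\qquad L(\sigma_\tau,\pi)\le G\,L^*(\pi)\ \text{ if }\delta=1. \tag{9}$$

With $G=C_K$, (8) and (9) give (i) and (ii). For (iii), Lemmas 1 and 4 show that $N_k/N_1\ge(1-\delta)c_k\pi_k/\pi_1$ under every strategy. By (2) and (5), this ratio under $\hat\sigma$ is at most $C_K$ times the same quantity. QED

Because $\hat\sigma$ is the same for all $\pi$, we may integrate (i) against any prior $\mu$ on $\mathcal P$. This covers the Bayesian model in Section 6 of BS, with recall permitted.

**Corollary.** *For every prior $\mu$ on $\mathcal P$,*

$$\int L(\hat\sigma,\pi)\,d\mu\le\max\{C_K,S\}\,\inf_\sigma\int L(\sigma,\pi)\,d\mu .$$

Thus giving up both recall and learning about the population raises the Bayes loss by at most this factor.[3] Integrating over $\delta$ gives the same guarantee for any mixture of geometric discount sequences, such as $1/(1+t)=\int_0^1\delta^t\,d\delta$.

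---

[3] For $K=2$ the myopic rule is therefore Bayes optimal for every $\mu$, as can also be deduced from Theorems 0 and 4 of BS. The two-type examples in their Section 6 do not contradict this. With identical priors on all agents, the joint belief about the incumbent's type $k$ and the population $j$ is proportional to $\mu_j\pi_k(j)F_{k,n}$, where $\mu$ is the belief at his hiring. For their two populations its cross-ratio must be $1/81$. Their tables have cross-ratios $90/8170$ and $870/4950$, so those beliefs are never reached.

## 4. A bandit characterization when π is unknown

The constant $C_K$ serves all densities at once. For given densities, the best constant in (5) is

$$\Gamma(\delta)=\inf_\tau\ \max_{k\ge2}\ \frac{T_k(\tau)}{c_k\,a_1(\tau)} .$$

Lemma 4 and (5) give $1\le\Gamma(\delta)\le C_K$. By Lemma 2 and the continuity of $c_k$, the infimum is attained by some rule $\tau^*$, and

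$$\liminf_{\delta\uparrow1}\Gamma(\delta)\ge\Gamma(1). \tag{10}$$

For $\delta<1$, the Gittins index of a belief $p$ about an agent's type, expressed per period, is

$$I(p)=\sup_\tau\frac{\sum_kp_kR_kT_k(\tau)}{\sum_kp_kT_k(\tau)} .$$

**Theorem 2.**

*i) For all $\delta\in(0,1]$, $\Gamma(\delta)\le\rho(\delta)\le\max\{\Gamma(\delta),S\}$.*

*ii) If $\delta=1$ or $S\le\Gamma(\delta)$, then $\rho(\delta)=\Gamma(\delta)$, and $\sigma_{\tau^*}$ attains it.*

*iii) For every $\delta\in(0,1]$ there is $\pi^\circ\in\mathcal P$ with $L(\sigma_{\tau^*},\pi^\circ)=L^*(\pi^\circ)$. If $\delta<1$, let $p$ be the posterior on the incumbent computed from $\pi^\circ$. Then, almost surely under $\pi^\circ$, the rule $\tau^*$ retains him when $I(p)>I(\pi^\circ)$ and dismisses him when $I(p)<I(\pi^\circ)$.*

**Proof.** The upper bounds in (i) and (ii) are (9) with $G=\Gamma(\delta)$.

*Step 1. $\rho(\delta)\ge\Gamma(\delta)$.*

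Fix a strategy $\sigma$, let $\delta<1$, and write $e_k$ for the point mass on type $k$. By Lemma 1 there is a rule $\tau$ with $H_k(\sigma,e_1)=T_k(\tau)/a_1(\tau)$ for all $k$. So $H_k(\sigma,e_1)\ge\Gamma(\delta)c_k$ for some $k\ge2$.

For this $k$ let $\pi^\epsilon=(1-\epsilon)e_1+\epsilon e_k$. At most $t$ agents are observed before period $t$. Hence each probability in the definition of $H_k$ changes by at most $t\epsilon$ when $e_1$ is replaced by $\pi^\epsilon$. By Fatou's lemma,

$$\liminf_{\epsilon\downarrow0}\frac{L(\sigma,\pi^\epsilon)}{\epsilon}=\Delta_k\liminf_{\epsilon\downarrow0}H_k(\sigma,\pi^\epsilon)\ge\Gamma(\delta)\Delta_kc_k .$$

Applying (2) to $\theta_k$ gives $L^*(\pi^\epsilon)\le\epsilon\Delta_kc_k/(1-\epsilon)$, and this also holds at $\delta=1$. The claim follows for $\delta<1$. Since $L(\sigma,\pi;1)\ge L(\sigma,\pi;\delta)$, the same estimates give

$$\rho(1)\ge\Gamma(\delta)\min_{k\geq2}\frac{c_k(\delta)}{c_k(1)} .$$

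Now let $\delta\uparrow1$ and use (10). This completes (i) and (ii).

*Step 2. There are weights $w_k\ge0$ with $\sum_{k\ge2}w_k=1$ such that every rule satisfies*

$$\sum_{k\ge2}\frac{w_k}{c_k}T_k(\tau)\ge\Gamma(\delta)\,a_1(\tau), \tag{11}$$

*with equality at $\tau^*$.*

Consider the finite vectors of the form $(T_k(\tau)/(c_ka_1(\tau)))_{k\ge2}$. They form a convex set, since randomizing between two rules traces out the segment between their vectors. This set is disjoint from $\{x:x_k<\Gamma(\delta)\text{ for all }k\}$. A separating hyperplane gives (11) for the corresponding rules, and equality at $\tau^*$ follows from its definition.

For $\delta<1$ this covers every rule. For $\delta=1$, let $\tau$ be any rule with $a_1(\tau)>0$. Truncate it at the first time the agent has $j$ strikes of any one kind. For $k\geq2$ the truncated rule has tenure at most $\min\{T_k(\tau),jT_k(\theta_k)\}$. Its value of $a_1$ is at least $a_1(\tau)-\sum_k(1-\alpha_k)^j$. Apply (11) to the truncated rule and let $j\to\infty$.

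*Step 3. The least favorable population.*

Choose $\ell>0$ with $(1-\delta)\ell<\Delta_2$. Define $\pi^\circ\in\mathcal P$, up to a common normalization, by

$$\pi_1^\circ\propto\frac{\Gamma(\delta)}{\ell},\qquad \pi_k^\circ\propto\frac{w_k}{c_k\,[\Delta_k-(1-\delta)\ell]}\quad(k\ge2).$$

By (2) and (11), $L(\sigma_\tau,\pi^\circ)\ge\ell$ for every rule, with equality at $\tau^*$. (At $\delta=1$ we use the fact that $T_k<\infty$ implies $a_k=0$.)

For $\delta<1$, Lemma 1 now gives $L^*(\pi^\circ)=\ell$. For $\delta=1$, take any $\sigma$ and any $\delta_j\uparrow1$. Lemma 1 provides rules $\tau_j$ with $L(\sigma,\pi^\circ;1)\ge L(\sigma_{\tau_j},\pi^\circ;\delta_j)$. Lemma 2 and (2) then provide a rule $\tau$ with $L(\sigma,\pi^\circ;1)\ge L(\sigma_\tau,\pi^\circ;1)\ge\ell$.

Finally, let $\delta<1$ and $\gamma=R_1-(1-\delta)\ell$. Then (11) reads

$$\sum_k\pi_k^\circ(R_k-\gamma)T_k(\tau)\le0,$$

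with equality at $\tau^*$. Hence $I(\pi^\circ)=\gamma$. Apply Lemma 3 with $y_k=R_k-\gamma$ and $x=\pi^\circ$. The left side of (3) vanishes at $\tau^*$, and $g_n$ has the sign of $I(p)-\gamma$. This proves (iii). QED

Step 1 shows why learning about $\pi$ does not help in case (ii). When inferior agents are rare, almost all of the expected loss is due to the first one encountered. At that point the principal has no information about which inferior types the population contains.

## 5. Can an uninformed principal do better?

We first show that exact optimality cannot be carried beyond two types.

**Theorem 3.** *Suppose $\delta<1$ and the reward distributions are mutually absolutely continuous. Then $\rho(\delta)=1$ if and only if $K=2$.*

**Proof.** If $K=2$, apply Theorem 1. Suppose $K\ge3$ and $\rho(\delta)=1$. By Theorem 2, $\Gamma(\delta)=1$, so $\tau^*$ attains equality in Lemma 4 for both $k=2$ and $k=3$. Let $X_k=\log(f_1(r)/f_k(r))$, and let $\mathcal X\subset\mathbb R^2$ be the support of the law of $(X_2,X_3)$.

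*Claim. There is no finite sequence in $\mathcal X$ such that every partial sum has a positive coordinate and the final sum also has a negative one.*

These conditions are open, so such a sequence, of length $n$ say, would give a set of histories of positive probability satisfying them. On that set Lemma 4 gives both $s_n=s_{n-1}=\dots=1$ and $s_n=0$, which is impossible.

In particular, each point of $\mathcal X$ is coordinatewise non-negative or coordinatewise non-positive. Let $u\ge0$ and $v\le0$ be points of $\mathcal X$, and suppose $u_2|v_3|>u_3|v_2|$. Choose positive integers $n,j$ with

$$u_3/|v_3|<j/n<u_2/|v_2|,$$

the last ratio being infinite if $v_2=0$. Along $n$ copies of $u$ followed by $j$ copies of $v$, coordinate 2 stays positive and coordinate 3 ends negative. This contradicts the Claim. The reverse inequality is excluded by symmetry, so $u$ and $v$ are collinear with the origin.

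Since $X_2$ takes both signs, it follows that $X_3=\zeta X_2$ almost surely, for some constant $\zeta$. The function $t\mapsto E_1e^{-tX_2}$ is strictly convex where finite, and it equals 1 at $t=0$, $1$, and $\zeta$. So $\zeta\in\{0,1\}$. This means $f_3=f_1$ or $f_3=f_2$, although the means are distinct. QED

We now show that both terms in Theorem 1(i) are needed. Fix the means $R_1>\dots>R_K$. Let $\mathcal F$ consist of all families of Lebesgue densities that have these means and are positive exactly on a common compact interval, as in BS. The interval may depend on the family.

**Theorem 4.** *There are numbers $\epsilon_K=O((\log\log K)^2/\log K)$, depending only on $K$, such that for every $K\ge3$ and all means $R_1>\dots>R_K$:*

*i) $\displaystyle\max\{C_K-\epsilon_K,\,S\}\le\sup_{\mathcal F,\ \delta<1}\rho(\delta)\le\max\{C_K,\,S\}$.*

*ii) The supremum of $\rho(1)$ over all families of densities with these means lies in $[C_K-\epsilon_K,\,C_K]$.*

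For example, equally spaced means give $S=K-1$, which exceeds $C_K$ when $K\ge5$. In that case the factor in Theorem 1(i) is exactly the best possible.

**Proof.** The upper bounds are Theorem 1. For the lower bounds we regard rewards as signals and the $\Delta_k$ as fixed numbers. Then $T_k$, $N_k$, and $L$ are defined for any family of signal distributions.

*Step 1. It suffices to construct models with finitely many signals.*

Suppose the $K$ signal distributions on a finite set are linearly independent. We can then assign a value $v(x)$ to each signal $x$ so that type $k$ has mean $R_k$. Choose disjoint bounded sets $E_x$ of positive length, with $E_x$ symmetric about $v(x)$; pairs of short intervals will do. Let the reward be uniform on $E_x$ when the signal is $x$. The reward has the required means and conveys the same information as the signal.

An arbitrary finite model becomes linearly independent if, with probability $\eta$, the signal is replaced by an announcement of the type. Do this and carry out the construction above. Next, with probability $\eta$, replace the reward by a uniform draw from an interval that is symmetric about zero and contains all the $E_x$. Finally, divide all rewards by $1-\eta$. The result belongs to $\mathcal F$. It lies within $2\eta$, in total variation, of a model equivalent to the original one.

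Now fix $\delta<1$. Changing $\pi$ and each signal distribution by $O(\eta)$ in total variation changes $T_k(\tau)$ and $N_k(\sigma,\pi)$ by $O(\eta/(1-\delta)^2)$. This follows by coupling period by period, and it is uniform in $\tau$ and $\sigma$. Thus $L$ and $L^*$ are continuous under such changes. So are $c_k=\inf_\tau T_k/a_1$ and $\Gamma(\delta)$, because $1\le T_k\le1/(1-\delta)$.

*Step 2. The term $S$.*

Let types 1 and $K$ always emit the signal $a$, and let all other types always emit $b$. Consider the populations $\pi'=(e_1+e_2)/2$ and $\pi''=(e_K+e_2)/2$. Observations have the same law under both. So any strategy spends the same expected discounted time $y$ with $a$-agents under both, and

$$L(\sigma,\pi')=\Delta_2\Big(\frac1{1-\delta}-y\Big),\qquad L(\sigma,\pi'')\ge\Delta_Ky .$$

Keeping the first $a$-agent shows that $L^*(\pi')\le\Delta_2$. Keeping the first $b$-agent shows that $L^*(\pi'')\le\Delta_K+\Delta_2/(1-\delta)$.

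If the ratio $L/L^*$ at $\pi'$ is at most $S$, then $y\ge1/(1-\delta)-S$. For $\delta$ near 1, the ratio at $\pi''$ is then at least

$$S\,\frac{1-(1-\delta)S}{1+(1-\delta)S},$$

which tends to $S$ as $\delta\uparrow1$. Fix $\delta$ near 1 and apply Step 1, moving mass $\eta$ to type 1 so that $\pi''$ enters $\mathcal P$. Letting $\eta\downarrow0$ and then $\delta\uparrow1$ shows that the supremum in (i) is at least $S$.

*Step 3. A model with $\Gamma(1)$ close to $C_K$.*

Write $m=K-1$, $C=C_K$, and $\Lambda=1+11\log C$. We may assume $\Lambda\le C/2$, setting $\epsilon_K=C_K$ for the finitely many other $K$. Put $h=C^{-2}$ and $\lambda=1-e^{-h}$.

A signal is a subset of $\{2,\dots,K\}$. Type 1 includes each label independently with probability $\lambda$. Type $k$ does the same, except that it never includes the label $k$. The likelihood ratio $f_k/f_1$ is $e^h$ if $k$ is absent and 0 otherwise. These distributions are linearly independent. Also $T_k(\theta_k)=1$ and $\alpha_k=\lambda$, so $c_k(1)=1/\lambda$.

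Take $\delta=1$, and let all expectations be under type 1. Let $J_n$ count the labels not seen in the first $n$ signals, and put

$$x_n=e^{nh}/m,\qquad M_n=J_nx_n,\qquad D_n=J_n(J_n-1)x_n^2 .$$

Each unseen label stays unseen with probability $e^{-h}$, independently of the others. So $M_n$ and $D_n$ are non-negative martingales, with $EM_n=1$ and $\operatorname{Var}M_n\le x_n$. Moreover, $M_n$ is the average over $k\geq2$ of $F_{k,n}/F_{1,n}$.

Fix a rule $\tau$ with $\alpha=P_1(\tau=\infty)>0$ and with $T_k(\tau)$ finite for $k\geq2$. Put

$$Z=\frac hm\sum_{k\ge2}T_k(\tau)=h\sum_{n\ge0}E[M_n;\tau>n]\ \ge\ h .$$

Define $\beta_n=1+\log(C/x_n)$ if $x_n\le C$, and $\beta_n=C/x_n$ otherwise. Then $\beta_0=C$ by (1). Also $0\le\beta_n-\beta_{n+1}\le h$ and $x_n\beta_n\le C$.

Let $\Phi_n=\beta_nM_n$. The process $\Phi_n+h\sum_{j<n}M_j$ is a submartingale starting at $C$. Furthermore $0\le\Phi_n\le CJ_n$, so $\Phi_n$ is bounded and tends to zero almost surely. Optional stopping gives $C\le Z+E[\Phi_\tau;\tau<\infty]$, and hence

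$$C\alpha\le Z+E[(\Phi_\tau-C)^+;\tau<\infty]. \tag{12}$$

*Step 4. The last term in (12) is small relative to $Z$.*

By (1), $\log m-10\log C=C-\Lambda\ge C/2$. So there is a largest $n_0\ge0$ with $x_{n_0}\le C^{-10}$, and it satisfies $(n_0+1)h\ge C/2$. The variance bound gives $E|M_{n_0}-1|\le C^{-5}$.

Since $\beta_n\le C$ and $|M_n-1|$ is a submartingale,

$$E[(\Phi_\tau-C)^+;\tau\le n_0]\le C\,E|M_{n_0}-1|\le C^{-4}. \tag{13}$$

For $n>n_0$ we have $\beta_n\le\Lambda$. For an integer $J\ge0$ and $q\in[0,1]$, Bonferroni's inequality gives $Jq-\binom J2q^2\le1$. Taking $q=x_n\beta_n/C$ yields

$$(\Phi_n-C)^+\le\frac{\Lambda^2D_n}{2C}\qquad(n>n_0).$$

Let $p=P_1(\tau>n_0)$. Optional stopping for $D_n$, together with $D_{n_0}\le M_{n_0}^2\le2+2(M_{n_0}-1)^2$, gives

$$E[(\Phi_\tau-C)^+;n_0<\tau<\infty]\le\frac{\Lambda^2}{2C}E[D_{n_0};\tau>n_0]\le\frac{\Lambda^2}C\,(p+C^{-10}). \tag{14}$$

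The terms $E[M_n;\tau>n]$ are non-increasing in $n$, so

$$Z\ge\frac C2\,E[M_{n_0};\tau>n_0]\ge\frac C2\,(p-C^{-5}).$$

Therefore the right side of (14) is at most $2\Lambda^2Z/C^2+2\Lambda^2C^{-6}\le2\Lambda^2Z/C^2+C^{-4}$. Substituting this and (13) into (12), and using $C^{-4}\le Z/C^2$, we obtain

$$C\alpha\le Z\Big(1+\frac{2\Lambda^2+2}{C^2}\Big).$$

Since $\lambda/h\ge1-h/2$, it follows that

$$\max_{k\ge2}\frac{T_k(\tau)}{c_k(1)\,\alpha}\ge\frac{\lambda Z}{h\alpha}\ge C-\frac{2\Lambda^2+3}C .$$

For the rules excluded in Step 3 the left side is infinite. Thus $\Gamma(1)\ge C_K-\epsilon_K$, with $\epsilon_K=(2\Lambda^2+3)/C$.

Theorem 2 and the first paragraph of Step 1 now give (ii). For (i), use (10) to choose $\delta<1$ with $\Gamma(\delta)$ at least $\Gamma(1)$ minus an arbitrarily small amount. Then pass to $\mathcal F$ by Step 1, and use $\rho(\delta)\ge\Gamma(\delta)$. QED

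## 6. Extensions and open questions

Three questions seem natural. First, $C_K$ is exact at $K=2$ and correct up to a vanishing additive term as $K\to\infty$. We have not determined the largest possible value of $\Gamma$ for any fixed $K\ge3$.

Second, Theorem 2 identifies the price of ignorance exactly only when $\delta=1$ or $S\le\Gamma(\delta)$. In the remaining case the principal may wish to settle for an intermediate type, and learning about $\pi$ may matter. Our example for the term $S$ makes the best and worst types look alike. It would be interesting to know whether an adaptive strategy can avoid this term when the densities have monotone likelihood ratios.

Finally, for a given prior over $\pi$ and $K\ge3$, we have bounded the Bayes loss but have not characterized the Bayes-optimal policy. That form of the question raised by BS is not settled here.

## References

Banks, J. and R. Sundaram (1990) Incumbents, challengers, and bandits: Bayesian learning in a dynamic choice model, Working Paper No. 235, Rochester Center for Economic Research.

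Banks, J. and R. Sundaram (1992a) A class of bandit problems yielding myopic optimal strategies, Journal of Applied Probability 29:625–632.

Banks, J. and R. Sundaram (1992b) Denumerable-armed bandits, Econometrica 60:1071–1096.

Bergemann, D. and J. Välimäki (2001) Stationary multi-choice bandit problems, Journal of Economic Dynamics and Control 25:1585–1594.

Berry, D., R. Chen, A. Zame, D. Heath, and L. Shepp (1997) Bandit problems with infinitely many arms, Annals of Statistics 25:2103–2116.

Blackwell, D. (1965) Discounted dynamic programming, Annals of Mathematical Statistics 36:226–235.

Chandrasekaran, K. and R. Karp (2014) Finding a most biased coin with fewest flips, in Proceedings of the 27th Conference on Learning Theory.

Fellouris, G. and A. Tartakovsky (2012) Nearly minimax one-sided mixture-based sequential tests, Sequential Analysis 31:297–325.

Gittins, J. and D. Jones (1974) A dynamic allocation index for the sequential design of experiments, in Progress in Statistics, ed. by J. Gani et al. Amsterdam: North-Holland.

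Kalvit, A. and A. Zeevi (2021) From finite to countable-armed bandits, arXiv:2105.10721.

Kalvit, A. and A. Zeevi (2023) Complexity analysis of a countable-armed bandit problem, arXiv:2301.07243.

Katehakis, M., S. Ross, and T. Zhao (2026) Finding a population having the better distribution: theory and sequential search, arXiv:2612.41060.

Lai, L., H. V. Poor, Y. Xin, and G. Georgiadis (2011) Quickest search over multiple sequences, IEEE Transactions on Information Theory 57:5375–5386.

Lorden, G. (1977) Nearly-optimal sequential tests for finitely many parameter values, Annals of Statistics 5:1–21.

Page, E. (1954) Continuous inspection schemes, Biometrika 41:100–115.

Schlag, K. and A. Zapechelnyuk (2021) Robust sequential search, Theoretical Economics 16:1431–1470.

Sellke, M. and G. Valiant (2026) Thompson sampling is 2-competitive for mistakes, arXiv:2607.12389.

Varaiya, P., J. Walrand, and C. Buyukkoc (1985) Extensions of the multiarmed bandit problem: the discounted case, IEEE Transactions on Automatic Control 30:426–439.
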